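\documentclass{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hspace*{\fill}$\blacksquare$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\free}{\mathit{free}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\cpy}{\mathit{copy}}
\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}

\title{A Decidability Dichotomy for Monotone Combinations\\ of Plausibility and Desirability Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider modal logics of $n\geq 2$ total preorders, such as an agent's plausibility and desirability orderings. Each preorder has modalities for ``better'', ``worse'' and ``indifferent''. We determine which monotone rules for combining the preorders can be added as modalities without loss of decidability. For fixed $n$, satisfiability is EXPTIME-complete if every added rule is a union of lexicographic rules, and undecidable otherwise. This gives a form of Arrow's theorem with decidability in place of transitivity: an independent, neutral, monotone and weakly Paretian rule for strict social preference has a decidable logic exactly when it is a serial dictatorship. It also shows that Lorini's Dynamic Logic of Cognitive Attitudes is undecidable. Over its well-founded models we prove that validity is $\Pi^1_2$-complete, which refutes his completeness conjecture. The same construction shows that the product logic $\mathrm{GL.3}\times\mathrm{GL.3}$ is $\Pi^1_2$-complete.
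\end{abstract}

\section{Introduction}

Qualitative theories of rational agency replace numbers by orderings. Belief is analysed through a plausibility ordering \cite{BS}, preference through a betterness ordering \cite{BGR}, and decision through the two together \cite{Boutilier,DFP}. Lorini's Dynamic Logic of Cognitive Attitudes ($\DLCA$) \cite{Lorini} gathers these ideas in one system. Each agent ranks the worlds of an information set by plausibility and by desirability, and program constructs allow the rankings to be combined freely. Lorini leaves open whether the logic is decidable, expecting a positive answer. He also conjectures upper bounds for two fragments and an axiomatization for well-founded models.

Behind these problems lies a more general one: \emph{in which ways can orderings be combined if reasoning about the result is to remain decidable?} Think of a delivery robot that compares two scenarios. It may rank one higher when it is more plausible, and consult desirability only to break ties. This is a lexicographic rule. It may instead rank one higher when it is both more plausible and more desirable. This is the Pareto rule. Given further criteria, it may take a majority. The same question arises in social choice, where the orderings belong to voters.

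We answer it for all monotone rules and any fixed number $n\geq 2$ of total preorders. By a rule we mean one that compares two worlds using only the $n$ individual comparisons of these worlds. The base language has a knowledge modality and the three modalities ``better'', ``worse'' and ``indifferent'' for each preorder. Our results are as follows.
\begin{itemize}
\item Adding a set of monotone rules gives an EXPTIME-complete logic if each of them is a union of lexicographic rules, and an undecidable logic otherwise (Theorem \ref{thm:main}). This holds over all models and over well-founded models. The upper bound allows many agents and nominals. The lower bounds need neither.
\item Among monotone, weakly Paretian rules for strict social preference, the serial dictatorships are the only ones with a decidable logic. If monotonicity is dropped, decidability still forces a dictator on the pairs about which nobody is indifferent (Corollary \ref{cor:arrow}).
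\item Validity of $\DLCA$-formulas over well-founded models is $\Pi^1_2$-complete. Hence no effectively presented calculus is sound and complete for these models, even if its rules have infinitely many premises (Corollary \ref{cor:wf}).
\end{itemize}

The closest earlier result is that of Schwentick \& Zeume \cite{SZ}, who show that finite satisfiability of two-variable first-order logic with two total preorders is undecidable. That logic has all Boolean combinations of the preorders at once. We have only one, which is arbitrary and comes without its converse or complement. The boundary is delicate: with two linear orders, finite satisfiability of two-variable logic is EXPSPACE-complete \cite{SZ,BKS}, and the modal logic of cones over the rational plane is decidable \cite{MPS}.

Our encoding borrows two devices. One is the comparison of words through a non-crossing matching \cite{BDMSS,SZ}. The other is a diagonal staircase, with coloured intervals in place of points, as used for compass logic and product logics \cite{MR,RZ,HK}. For products of well-founded orders, the strongest lower bounds known to us are at the level $\Pi^1_1$ \cite{RZ,GKWZ}. We obtain the exact complexity of $\mathrm{GL.3}\times\mathrm{GL.3}$ as a by-product.

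Lexicographic merge and intersection have been studied algebraically and axiomatically in \cite{ARS,Girard,CGR}. It is classical that \emph{transitivity} of social preference leads to dictatorships and serial dictatorships \cite{Arrow,Gevers}, and there is a counterpart in qualitative decision theory \cite{DFP}. We know of no earlier characterization of these rules by decidability.

Section \ref{sec:logic} introduces the logics. Section \ref{sec:upper} gives the decision procedure and Section \ref{sec:lower} the undecidability proof. Section \ref{sec:dich} derives the dichotomy and its applications. Section \ref{sec:wf} treats well-founded models, and Section \ref{sec:concl} lists what remains open.

\section{Logics of Combined Orderings}\label{sec:logic}

Fix a set $[n]=\{1,\dots,n\}$ of \emph{criteria} with $n\geq 2$, a finite non-empty set $\mathit{Agt}$ of agents, and countably infinite sets of atoms and nominals.

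\begin{definition}[Model]
A model consists of a set $W$ of worlds, a valuation that makes each nominal true in at most one world and, for each agent $a$:
\begin{itemize}
\item an equivalence relation $\equiv_a$ on $W$, whose classes are called information sets;
\item preorders $\preceq_{a,1},\dots,\preceq_{a,n}$ included in $\equiv_a$ and total on each information set.
\end{itemize}
\end{definition}

The models of \cite{Lorini} have two criteria, plausibility $P$ and desirability $D$. They also give every world a name. This does not affect satisfiability, since we can pass to a countable elementary submodel and name its worlds by unused nominals. We omit the index $a$ when it is clear.

A \emph{direction} is a criterion $i$ or its reverse $-i$, where $\preceq_{-i}$ is the converse of $\preceq_i$. We write $\prec_d$ and $\approx_d$ for the strict and symmetric parts of $\preceq_d$.

\begin{definition}[Limit condition]
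A limit condition is a set $B$ of directions that never contains both $i$ and $-i$. A $B$-model is a model in which, for each $d\in B$, every non-empty subset of an information set has a $\preceq_d$-greatest element.
\end{definition}

Every model is an $\emptyset$-model, and a finite model is a $B$-model for every $B$. The \emph{well-founded models} of \cite{Lorini} are the $\{P,-D\}$-models.

The \emph{sign vector} of a pair $(w,v)$ in an information set is the vector $s\in\{-,0,+\}^n$ in which $s_i$ is $+$, $0$ or $-$ according as $w\prec_i v$, $w\approx_i v$ or $v\prec_i w$.

\begin{definition}[Rule]
A rule is a set $f\subseteq\{-,0,+\}^n$, whose members it is said to accept. It is monotone if it is upward closed in the coordinatewise order given by $-<0<+$. The relation $f_a$ consists of the pairs $(w,v)$ with $w\equiv_a v$ whose sign vector is accepted by $f$.
\end{definition}

In social choice terms, rules are the aggregation methods that are neutral and independent of irrelevant alternatives. The \emph{base rules} are $\equiv$ and, for each criterion $i$, the rules $\prec_i$, $\approx_i$ and $\prec_{-i}$. For a set $F$ of rules, the language $\Lang(F)$ is given by
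\begin{align*}
\pi &::= f_a \mid \pi;\pi \mid \pi\cup\pi \mid -\pi \mid \varphi? &
\varphi &::= p \mid x \mid \neg\varphi \mid \varphi\wedge\varphi \mid \dia{\pi}\varphi
\end{align*}
where $f$ is a base rule or a member of $F$, $p$ is an atom and $x$ is a nominal. Composition, union, converse, test and the diamond have their usual meaning, and $[\pi]$ is the dual of $\dia{\pi}$. We write $\Lang(f)$ for $\Lang(\{f\})$. For $n=2$, each $\Lang(F)$ is a fragment of $\DLCA$, because every rule is a union of intersections of base rules.

\begin{definition}[Lexicographic rule]
A list is a possibly empty sequence $\lambda$ of directions with distinct criteria. We write $w\prec_\lambda v$ if $w$ and $v$ are not tied on all entries of $\lambda$, and $w\prec_d v$ for the first entry $d$ on which they are not tied. For $T\subseteq[n]$, we write $w\approx_T v$ if $w\equiv v$ and $w\approx_i v$ for all $i\in T$. The rule $\preceq_\lambda$ is the union of $\prec_\lambda$ and $\approx_T$, where $T$ is the set of criteria of $\lambda$. The rules $\prec_\lambda$ and $\preceq_\lambda$ are called lexicographic.
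\end{definition}

The next notion identifies the source of undecidability.

\begin{definition}[Double pivot]
A criterion $i$ is pivotal at $s\in f$ if $s_i\neq 0$ and reversing the sign of $s_i$ gives a vector outside $f$. A double pivot of $f$ is a triple $(s,i,j)$ such that $i\neq j$ and both are pivotal at $s$.
\end{definition}

For instance, the Pareto rules $\bigcap_i\preceq_i$ and $\bigcap_i\prec_i$ have a double pivot at $(+,\dots,+)$. Strict majority, which accepts the vectors with more $+$ than $-$ entries, has one at $(+,+,0,\dots,0)$.

\begin{lemma}\label{lem:rules}
A monotone rule has no double pivot if and only if it is a union of lexicographic rules. In that case the lists can be chosen without reversed criteria.
\end{lemma}

\begin{proof}
Suppose $s$ belongs to a lexicographic rule included in $f$. Then the only criterion that can be pivotal for $f$ at $s$ is the first one of the list on which $s$ is non-zero. This gives one implication.

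Now let $f$ be monotone without double pivot. If an accepted vector has two entries $+$, one of them can be changed to $-$ without losing acceptance. So an accepted vector with at least one $+$ can be lowered to an accepted vector with the same zeros and exactly one $+$.

Fix $s\in f$. We extend a list $\lambda$, initially empty, while maintaining that $s$ is zero on $\lambda$ and that ${\prec_\lambda}\subseteq f$. Let $s'\in f$ result from raising to $+$ all zeros of $s$ outside $\lambda$. If $s'$ has no $+$, then $s$ is $0$ on $\lambda$ and $-$ elsewhere. Monotonicity then gives $s\in{\preceq_\lambda}\subseteq f$, and we stop. Otherwise $s'$ can be lowered to an accepted vector that is $0$ on $\lambda$, $+$ at one criterion $i$ with $s_i\neq -$, and $-$ elsewhere. Monotonicity gives ${\prec_{\lambda i}}\subseteq f$. If $s_i=+$, then $s\in{\prec_{\lambda i}}$ and we stop. If $s_i=0$, we continue with $\lambda i$. Lists have length at most $n$, so the process stops.
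\end{proof}

\section{A Decision Procedure for Lexicographic Rules}\label{sec:upper}

Let $\mathit{Lex}$ be the set of all rules $\prec_\lambda$ and $\approx_T$. Fix a limit condition $B$ and a formula $\varphi\in\Lang(\mathit{Lex})$. The set $\mathit{Lex}$ contains the base rules and is closed under converse. The usual equivalences for $;$, $\cup$ and $?$ therefore let us assume that all modalities of $\varphi$ have the form $\dia{\prec_{a,\lambda}}$ or $\dia{\approx_{a,T}}$. If repeated subformulas are shared, the rewriting has linear size. Let $\Sub$ be the set of subformulas of $\varphi$, and let $N=|\Sub|$.

We first reduce the order information to polynomially many zones. We then use type elimination \cite{Pratt} and a tree-like construction of the kind used for guarded logics \cite{Gradel}.

\subsection{Zones}

Consider an information set $I$ of agent $a$ in a $B$-model. For each criterion $i$, we cut the linear order $I/{\approx_i}$ into intervals. To \emph{pin} a class is to cut directly below and above it, and to mark the resulting singleton interval.

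First, for each world of $I$ named by a nominal of $\varphi$, pin its class in every criterion. Second, for each $\dia{\prec_{a,\lambda}}\psi\in\Sub$ with $\lambda=d_1\dots d_k$, let $A_0$ be the set of $\psi$-worlds of $I$, and do the following for $j=1,\dots,k$:
\begin{itemize}
\item cut at the boundary of the $\preceq_{d_j}$-downward closure of $A_{j-1}$;
\item if $A_{j-1}$ has a $\preceq_{d_j}$-greatest element, pin its $\approx_{d_j}$-class $G_j$ and put $A_j=A_{j-1}\cap G_j$; otherwise stop.
\end{itemize}
Each criterion is divided into at most $m=2N+1$ intervals. We call them \emph{zones} and number them increasingly. Let $\Pi\subseteq[n]\times[m]$ be the set of pinned zones, and let $z(w)\in[m]^n$ be the vector of zones of $w$.

The following notions depend only on $\Pi$ and $B$. For $z,z'\in[m]^n$, the \emph{deciding entry} of $\lambda$ is its first entry $d$ at which $z$ and $z'$ do not share a pinned zone. We write $z\sqsubseteq_\lambda z'$ if this entry exists and the zone of $z$ there is at most that of $z'$ in direction $d$. We write $z\sqsubset_\lambda z'$ if, in addition, these two zones differ or $d\notin B$.

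\begin{lemma}\label{lem:zones}
Let $\chi=\dia{\prec_{a,\lambda}}\psi\in\Sub$ and $w\in I$.
\begin{enumerate}
\item If $\chi$ is true at $w$, then $z(w)\sqsubset_\lambda z(v)$ for some $\psi$-world $v\in I$.
\item If $\chi$ is false at $w$, then $z(w)\sqsubseteq_\lambda z(v)$ for no $\psi$-world $v\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $w\prec_\lambda v_0$ with $v_0\in A_0$. By induction on $l$, if $w\in G_1\cap\dots\cap G_l$ then $v_0\in A_l$. Since $w$ and $v_0$ are not tied on all of $\lambda$, there is a least $j\leq k$ such that $G_j$ is undefined or $w\notin G_j$. Then $v_0\in A_{j-1}$ and $w\preceq_{d_j}v_0$. If $G_j$ is defined, then $w$ lies in a strictly lower zone in direction $d_j$, and any $v\in A_j$ will do. If $G_j$ is undefined, then $d_j\notin B$, and some $v\in A_{j-1}$ satisfies $w\prec_{d_j}v$. The deciding entry is then $d_j$, and $z(w)\sqsubset_\lambda z(v)$.

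(2) Suppose that $v\in A_0$ and $z(w)\sqsubseteq_\lambda z(v)$, with deciding entry $d_j$. The worlds $w$ and $v$ are tied on $d_1,\dots,d_{j-1}$, and no world of $A_0$ is $\prec_\lambda$-above $w$. By induction, both belong to $G_1,\dots,G_{j-1}$, and $w$ is a $\preceq_{d_j}$-upper bound of $A_{j-1}$. The zone of $v$ is included in the downward closure of $A_{j-1}$, and hence so is the zone of $w$. Thus $G_j$ is defined and contains $w$. Now $v\preceq_{d_j}w$, while the zone of $v$ is not below that of $w$. So $v\in G_j$, which contradicts the choice of $d_j$.
\end{proof}

\subsection{Quasi-Models}

\begin{definition}[Type]
An $a$-type is a tuple $t=(\Phi,\Pi,z,E)$, where $\Phi\subseteq\Sub$, $\Pi\subseteq[n]\times[m]$, $z\in[m]^n$, and $E$ assigns to each $T\subseteq[n]$ a subset of $\Sub\times[m]^n$. Put $\free(t)=\{i:(i,z_i)\notin\Pi\}$. We require the following for formulas in $\Sub$.
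\begin{description}
\item[(T1)] $\Phi$ respects $\neg$ and $\wedge$, and $(\psi,z)\in E(T)$ for all $\psi\in\Phi$ and all $T$.
\item[(T2)] $\dia{\approx_{a,T}}\psi\in\Phi$ iff $(\psi,z')\in E(T\cap\free(t))$ for some $z'$ that agrees with $z$ on $T$.
\item[(T3)] If $\dia{\prec_{a,\lambda}}\psi\in\Phi$, then some $(\psi,z')\in E(\emptyset)$ has $z\sqsubset_\lambda z'$. Otherwise, no $(\psi,z')\in E(\emptyset)$ has $z\sqsubseteq_\lambda z'$.
\item[(T4)] If $\Phi$ contains a nominal, then $\free(t)=\emptyset$.
\end{description}
We write $t\sim_T t'$ if $\Pi_t=\Pi_{t'}$, the vectors $z_t$ and $z_{t'}$ agree on $T$, and $E_t(S)=E_{t'}(S)$ for all $S\subseteq T$.
\end{definition}

\begin{definition}[Quasi-model]
A quasi-model gives each agent $a$ a set $\mathcal{T}_a$ of $a$-types such that:
\begin{description}
\item[(Q1)] the set $\{\Phi_t:t\in\mathcal{T}_a\}$ does not depend on $a$, and one of its members contains $\varphi$;
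\item[(Q2)] if $t\in\mathcal{T}_a$ and $(\psi,z')\in E_t(T)$, then some $t'\in\mathcal{T}_a$ has $t'\sim_T t$, $\psi\in\Phi_{t'}$ and $z_{t'}=z'$;
\item[(Q3)] each nominal belongs to $\Phi_t$ for at most one $t\in\mathcal{T}_a$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:quasi}
The formula $\varphi$ is satisfiable in a $B$-model if and only if it has a quasi-model.
\end{lemma}

\begin{proof}
Given a $B$-model, define the $a$-type of a world $w$ as follows. The set $\Phi$ contains the subformulas true at $w$, and $\Pi$ and $z=z(w)$ come from the information set of $w$. The set $E(T)$ consists of the pairs $(\psi,z(v))$ with $v\approx_{a,T}w$ and $\psi$ true at $v$. Condition (T2) holds because worlds in a common pinned zone are tied, and (T3) is Lemma \ref{lem:zones}. The other conditions on types and quasi-models are immediate.

Conversely, take a quasi-model. For each agent $a$ and each $\sim_\emptyset$-class $\mathcal{K}$ of $\mathcal{T}_a$, we build one information set. A \emph{value} for criterion $i$ is a pair $(h,q)$, where $h\in[m]$ is its zone. If this zone is pinned, then $q=0$. Otherwise $q$ ranges over the non-positive integers if $i\in B$, over the non-negative integers if $-i\in B$, and over all integers in the remaining case. Values are ordered lexicographically. This order meets the limit condition, and unpinned zones are unbounded in every direction outside $B$.

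An \emph{element} is a pair $(t,v)$, where $t\in\mathcal{K}$ and $v$ is a vector of values with zones $z_t$. Elements are compared by their values. Starting from a single element, we repeatedly apply the following step. Given an existing element $(t,v)$, a set $T\subseteq\free(t)$ and a type $t'\in\mathcal{K}$ with $t'\sim_T t$, add an element $(t',v')$ such that $v'$ agrees with $v$ on $T$ and has previously unused values on $\free(t')\setminus T$. The step preserves this invariant:
\begin{quote}
if two elements, of types $t_1$ and $t_2$, have the same values on $S\subseteq\free(t_1)$, then $t_1\sim_S t_2$.
\end{quote}
Indeed, if an old element $(t'',v'')$ agrees with the new one on $S\subseteq\free(t')$, then $S\subseteq T$. So $v''$ agrees with $v$ on $S$, and $t''\sim_S t\sim_S t'$.

We schedule countably many steps so that every choice of $(t,v)$, $T$ and $t'$ is treated. In particular, all types in $\mathcal{K}$ are realized. Moreover, for every $(t,v)$, $\lambda$ and $t'\in\mathcal{K}$ with $z_t\sqsubset_\lambda z_{t'}$, we perform a step with $T=\emptyset$ whose new element is $\prec_\lambda$-above $(t,v)$. This is possible because, at the deciding entry, either the zones differ in the right direction or the common zone is unbounded in that direction.

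For each $\dia{f_a}\psi\in\Sub$, the result has the following property:
\begin{quote}
$(*)$\quad $\dia{f_a}\psi\in\Phi_t$ iff $(t,v)$ has an $f$-successor $(t',v')$ with $\psi\in\Phi_{t'}$.
\end{quote}
For $\approx_T$, the forward implication follows from (T2), (Q2) and a step with $T\cap\free(t)$. The backward one follows from the invariant, (T1) and (T2). For $\prec_\lambda$, the forward implication follows from (T3), (Q2) and the additional steps. For the backward one, $(t,v)\prec_\lambda(t',v')$ implies $z_t\sqsubseteq_\lambda z_{t'}$, and $(\psi,z_{t'})\in E_{t'}(\emptyset)=E_t(\emptyset)$, so (T3) applies.

Let $\Omega_a$ be the disjoint union of the information sets built for $a$. Let $W$ consist of the tuples in $\prod_a\Omega_a$ whose components all carry the same set $\Phi$. This set determines the valuation, and the relations of agent $a$ are read off the $a$-th component. By (Q1), each projection $W\to\Omega_a$ is onto. Hence, by $(*)$ and induction, the subformulas true at a tuple are those in its set $\Phi$. By (T4) and (Q3), a nominal occurs in at most one element of each $\Omega_a$, and so in at most one tuple. We have obtained a $B$-model in which $\varphi$ is satisfied.
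\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $n\geq2$ and every limit condition $B$, satisfiability of $\Lang(\mathit{Lex})$ over $B$-models is EXPTIME-complete. Hardness holds for $\Lang(\emptyset)$ with one agent and no nominals.
\end{theorem}

\begin{proof}
A type is described by polynomially many bits in $N$. We try all ways of choosing, for each agent and each nominal of $\varphi$, at most one type whose set $\Phi$ contains that nominal. There are exponentially many ways. For each, we discard the types containing a nominal for which they were not chosen. We then repeatedly delete every type that violates (Q2), or whose set $\Phi$ no longer occurs for some agent. No type of a quasi-model compatible with the choice is ever deleted. If a surviving type contains $\varphi$, the survivors form a quasi-model. By Lemma \ref{lem:quasi}, this decides satisfiability in exponential time.

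The modal logic $\mathrm{K}$ with the universal modality $\mathsf{U}$ has the finite model property, and its satisfiability problem is EXPTIME-hard \cite{Hem}. Take a fresh atom $e$, and translate $\Diamond\psi$ as $\dia{\approx_1}(e\wedge\dia{\approx_2}(\neg e\wedge\psi'))$ and $\mathsf{U}\psi$ as $[\equiv](\neg e\to\psi')$, where $\psi'$ translates $\psi$. A model of $\neg e\wedge\psi'$ induces a Kripke model of $\psi$ on the $\neg e$-worlds of an information set. Conversely, given a finite Kripke model, order its states arbitrarily. Represent a state $u$ by a $\neg e$-world with values $(u,u)$ on the first two criteria, and an edge from $u$ to $v$ by an $e$-world with values $(u,v)$.
\end{proof}

\section{Undecidability}\label{sec:lower}

We now show that one double pivot suffices for undecidability. Monotonicity is not assumed in this section.

\subsection{Diagrams}

\begin{definition}[Diagram]
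A diagram consists of linear orders $X$ and $Y$ and a set of points. Each point has a coordinate $x\in X$, a coordinate $y\in Y$ and one label from a finite set. Points may share coordinates. Two points are aligned if one of them is strictly smaller than the other in both coordinates.
\end{definition}

A \emph{column} is a set of all points with a given $x$, and a \emph{row} is a set of all points with a given $y$. ``Left'' means strictly smaller $x$, and ``north-west'' means smaller $x$ and larger $y$. Two points fail to be aligned exactly when one is weakly north-west of the other.

\begin{definition}[Specification]
A specification is a finite set of conditions of two kinds.
\begin{itemize}
\item An alignment condition $\ell\parallel\ell'$, for distinct labels, says that every $\ell$-point is aligned with every $\ell'$-point.
\item A local condition says that every point, or some point, with a label in a given set satisfies a given Boolean combination of statements ``there is an $\ell$-point in the same column'', ``there is an $\ell$-point in the same row'' and ``there is an $\ell$-point to the left''.
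\end{itemize}
\end{definition}

For a sign vector $s$ with $s_i\neq0$, we write $s_ii$ for the direction $i$ or $-i$ according to the sign of $s_i$.

\begin{lemma}\label{lem:transfer}
Let $(s,i,j)$ be a double pivot of $f$. From a specification $\mathcal{S}$ one can compute a formula $\varphi_{\mathcal S}\in\Lang(f)$, with one agent and without nominals or program constructs, such that:
\begin{enumerate}
\item Every model of $\varphi_{\mathcal S}$ yields a diagram satisfying $\mathcal{S}$. If it is a $B$-model and $s_ii\in B$, then $X$ is well-ordered.
\item Every non-empty diagram satisfying $\mathcal{S}$ yields a model of $\varphi_{\mathcal S}$, which is finite if the diagram is. If $X$ and $Y$ are well-ordered, it is a $B$-model for every $B$ containing neither $-s_ii$ nor $s_jj$.
\end{enumerate}
\end{lemma}

\begin{proof}
We view an information set as a subset of a plane: $v$ is left of $w$ if $w\prec_{s_ii}v$, and above $w$ if $w\prec_{s_jj}v$. Labels become atoms. The associated diagram has one $\ell$-point for each world satisfying $\ell$. Local conditions are expressed directly with $[\equiv]$, $\dia{\approx_i}$, $\dia{\approx_j}$ and $\dia{\prec_{s_ii}}$. It remains to express alignment.

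For atoms $p$ and $q$, let $\mathit{sep}(p,q)$ say that the sign vector from any $p$-world to any $q$-world is non-zero at $i$ and $j$ and agrees with $s$ elsewhere. This is a conjunction of formulas $[\equiv](p\to[g]\neg q)$ with base rules $g$. Consider such a pair $(w,v)$. If $v$ is north-west of $w$, the sign vector is $s$, and $f$ accepts it. If $w$ and $v$ are aligned, exactly one of $s_i,s_j$ is reversed, and $f$ rejects it. There are two cases for the remaining position, in which both are reversed.

\emph{Case 1: $f$ accepts it.} Number the labels $\ell_1,\ell_2,\dots$. For $h<h'$, the formula
\[
\mathit{sep}(\ell_h,\ell_{h'})\wedge[\equiv](\ell_h\to[f]\neg\ell_{h'})
\]
implies $\ell_h\parallel\ell_{h'}$, and we use it for this condition. To obtain a model from a diagram, take the points as worlds. On each criterion $k\neq i,j$, give the $\ell_h$-points the value $s_k\cdot h$, reading signs as $-1,0,1$.

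\emph{Case 2: $f$ rejects it.} Take a fresh atom $g_\ell$ for each label $\ell$. Require $\mathit{sep}(\ell',g_\ell)$ and $[\equiv](\ell\to\dia{f}g_\ell)$ for all labels $\ell,\ell'$. For each condition $\ell\parallel\ell'$, require
\[
[\equiv](\ell'\to[f]\neg g_\ell)\wedge[\equiv](\ell\to[f]\neg g_{\ell'}).
\]
Every $\ell$-world then has a $g_\ell$-world strictly to its north-west, and no $\ell'$-world has one. So no $\ell$-world is weakly north-west of an $\ell'$-world. Together with the symmetric fact, this gives $\ell\parallel\ell'$.

To obtain a model from a diagram, use the lexicographic products $X\times\{-1,0\}$ and $Y\times\{0,1\}$. For an $\ell$-point at $(x,y)$, put an $\ell$-world at $((x,0),(y,0))$ and a $g_\ell$-world without label at $((x,-1),(y,1))$. On each criterion $k\neq i,j$, give them the values $0$ and $s_k$ respectively. A labelled world aligned with the first of these worlds is aligned with the second, so all requirements hold.

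In both cases the other agents get singleton information sets. The criteria other than $i,j$ take finitely many values, which gives the claim about $B$.
\end{proof}

\subsection{Encoding Runs}

A \emph{machine} is a nondeterministic one-tape Turing machine with a fixed initial configuration $C_0$. Its tape is a finite sequence of cells, the first and last of which hold a left and a right marker. Besides the usual moves, it can insert one blank cell next to the head, between two existing cells. Cells are never deleted. Configurations are words over a finite alphabet $\Gamma$, with the state attached to the scanned cell. A run is \emph{successful} if it is infinite or ends in an accepting configuration.

We use words whose letters are pairs over $\Gamma\cup\{\varepsilon\}$. The two \emph{projections} of such a word are obtained by reading the first or the second components and erasing $\varepsilon$.
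\begin{itemize}
\item The \emph{start word} consists of pairs $(\varepsilon,b)$ spelling $C_0$.
\item The \emph{step word} of a move from $C$ to $C'$ has one pair for each cell of $C'$. The pair gives the old and the new content, with old content $\varepsilon$ for an inserted cell.
\item A \emph{stop word} consists of pairs $(b,\varepsilon)$ spelling an accepting configuration.
\end{itemize}
Each of these words has a right marker in its last letter and nowhere else. The \emph{record} of a successful run is the start word followed by the step words of the run and, if the run is finite, its stop word. The two projections of a record are equal.

The sets $\mathit{Step}$ and $\mathit{Stop}$ of step and stop words are regular. So we can compute a partial deterministic finite automaton that can read exactly the prefixes of words in $\mathit{Start}\cdot\mathit{Step}^*\cdot(\mathit{Stop}\cup\{\varepsilon\})$, and accepts exactly $\mathit{Start}\cdot\mathit{Step}^*\cdot\mathit{Stop}$.

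A \emph{colour} is a pair $(\delta,r)$ of a transition $\delta$ of the automaton and a \emph{phase} $r\in\{0,1,2\}$. We put $(\delta,0)\to(\delta,1)\to(\delta,2)$, and $(\delta,2)\to(\delta',0)$ whenever $\delta'$ starts where $\delta$ ends. The colour $(\delta,0)$ is \emph{initial} if $\delta$ leaves the initial state, and $(\delta,2)$ is \emph{final} if $\delta$ enters an accepting state. If $\delta$ reads $(b,b')$, we put $\inn(\delta,r)=(b,r)$ and $\out(\delta,r)=(b',r)$. The first is undefined if $b=\varepsilon$, and the second if $b'=\varepsilon$.

The labels are the colours, the symbols $\nxt_{c,c'}$ for $c\to c'$, and the symbols $\cpy_\gamma$ for $\gamma\in\Gamma\times\{0,1,2\}$. A point labelled by a colour is a \emph{node}. The specification $\mathcal{S}_M$ of a machine $M$ is the following.
\begin{description}
\item[(S1)] Distinct colours are aligned, and so are distinct copy labels. The label $\nxt_{c,c'}$ is aligned with every colour other than $c$ and $c'$.
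\item[(S2)] Some node with an initial colour has no node of another colour to its left. No node has a node of a different, final colour to its left.
\item[(S3)] Each node with a non-final colour $c$ has a $\nxt_{c,c'}$-point in its column, for some $c'$. Each $\nxt_{c,c'}$-point has a $c'$-node in its row.
\item[(S4)] Each node with $\out=\gamma$ has a $\cpy_\gamma$-point in its column, and each node with $\inn=\gamma$ has one in its row. Each $\cpy_\gamma$-point has a node with $\out=\gamma$ in its column and a node with $\inn=\gamma$ in its row.
\end{description}

\begin{lemma}\label{lem:build}
Every successful run of $M$ yields a diagram satisfying $\mathcal{S}_M$, which is finite if the run is.
\end{lemma}

\begin{proof}
Run the automaton on the record and replace each transition by its three colours. This gives a sequence $c_0\to c_1\to\cdots$, in which only a last colour can be final. Put a $c_h$-node at $(h,h)$ and a $\nxt_{c_h,c_{h+1}}$-point at $(h,h+1)$. Let $p_k$ be the $k$-th position at which $\out$ is defined, and $q_k$ the $k$-th at which $\inn$ is defined. The projections are equal, so $\out(c_{p_k})=\inn(c_{q_k})$. Put a copy point with this index at $(p_k,q_k)$. Conditions (S1)--(S4) hold by inspection.
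\end{proof}

For the converse, take any diagram satisfying $\mathcal{S}_M$. Its orders need not be discrete, so we group the nodes. Two nodes belong to the same \emph{block} if they have the same colour and no node of another colour lies between them in the coordinate $x$. Nodes in distinct blocks are aligned: either they differ in colour, or a node of another colour lies between them and is aligned with both. Thus $x$ and $y$ induce the same linear order $<$ on blocks, and a row or a column meets at most one block. Between two blocks of the same colour there is a block of another colour.

By (S4), each copy point has a \emph{source}, the block meeting its column, and a \emph{target}, the block meeting its row.

\begin{lemma}\label{lem:read}
In every diagram satisfying $\mathcal{S}_M$, an initial segment $Z_0<Z_1<\cdots$ of the blocks spells the record of a successful run, with three blocks per letter. If this run is infinite, every copy point whose source is the $k$-th block with $\out$ defined has as its target the $k$-th block with $\inn$ defined.
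\end{lemma}

\begin{proof}
\emph{Step 1: successors.} Let $Z$ be a block with a non-final colour $c$. By (S3), there are a colour $c'$ with $c\to c'$, a block $Z'$ of colour $c'$, and a $\nxt_{c,c'}$-point whose column meets $Z$ and whose row meets $Z'$. Call $Z'$ a \emph{follower} of $Z$. A node in a block strictly between $Z$ and $Z'$ is not aligned with this point. By (S1), whichever of $Z$ and $Z'$ is smaller,
\begin{quote}
$(\dagger)$\quad every block strictly between $Z$ and $Z'$ has colour $c$ or $c'$.
\end{quote}

By (S2), there is a least block $Z_0$, and its colour is initial. Suppose that $Z_0,\dots,Z_h$ are the first $h+1$ blocks, with colours $c_0\to\dots\to c_h=c$, and that $c$ is not final. Let $Z'$ be a follower of $Z_h$, with colour $c'$. Phases increase by one modulo $3$ along $\to$. So if $Z'<Z_h$, then $Z'=Z_l$ for some $l\leq h-2$, and the block $Z_{h-1}$ contradicts $(\dagger)$. Hence $Z_h<Z'$.

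Suppose that some block lies strictly between $Z_h$ and $Z'$. By $(\dagger)$, and since blocks of equal colour are separated, there are blocks
\[
Z_h<U<U'<Z'
\]
with $U$ of colour $c'$ and $U'$ of colour $c$. By (S2), $c'$ is not final. So $U$ has a follower $U''$, whose phase differs from those of $c$ and $c'$. By $(\dagger)$ for $U$, neither $Z_h$ nor $U'$ lies between $U$ and $U''$. Thus $Z_h<U''<U'$, which contradicts $(\dagger)$ for $Z_h$. Therefore $Z'$ is the immediate successor of $Z_h$, and we call it $Z_{h+1}$.

The sequence so obtained is infinite or ends with a final colour. It spells a word $u$, with three blocks per letter. Either the automaton accepts $u$, or $u$ is infinite and the automaton reads all its prefixes.

\emph{Step 2: copies.} Among the blocks $Z_h$, let $P_0<P_1<\cdots$ be those with $\out$ defined and $Q_0<Q_1<\cdots$ those with $\inn$ defined. Both $P_k$ and $Q_k$ have phase $k$ modulo $3$. By (S1), copy points with distinct labels do not \emph{cross}: one cannot have both a smaller source and a larger target than the other.

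Call $l$ \emph{matched} if the copy points with source $P_l$ are exactly those with target $Q_l$. Assume that $P_k$ and $Q_k$ exist and that all $l<k$ are matched. Then a copy point has source at least $P_k$ if and only if it has target at least $Q_k$. Take copy points $e$ with source $P_k$ and $e'$ with target $Q_k$. If their labels differed, $e$ would have target above $Q_k$ and $e'$ would have source above $P_k$, so they would cross. Hence $\out(P_k)=\inn(Q_k)$.

Assume also that $P_{k+1}$ and $Q_{k+1}$ exist. If the target of $e$ is not $Q_k$, then it is above $Q_{k+1}$, because of its phase. A copy point with target $Q_{k+1}$ has a different phase from $e$, so its source is above $P_k$ and it crosses $e$. This is impossible, so the target of $e$ is $Q_k$. Symmetrically, the source of $e'$ is $P_k$. Since $e$ and $e'$ were arbitrary, $k$ is matched.

By induction, $\out(P_k)=\inn(Q_k)$ whenever both blocks exist. So the projections of $u$ are \emph{comparable}, in the sense that one is a prefix of the other. If both are infinite, every $k$ is matched.

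\emph{Step 3: the run.} The word $u$ begins with the start word. Suppose $u=u_tu'$, where $u_t$ consists of the start word and the step words of a run $C_0,\dots,C_t$. The projections of $u_t$ are $C_0\cdots C_{t-1}$ and $C_0\cdots C_t$. Hence the first projection of $u'$ is comparable with $C_t$.

If $u'$ did not begin with a whole step or stop word, it would be infinite, and each of its finite prefixes would be a proper prefix of such a word. Its first projection would then be infinite and contain no right marker, which is impossible. So $u'$ begins with a step or stop word. The first projection of that word is a configuration comparable with $C_t$, and hence equal to $C_t$. For a stop word, $C_t$ is accepting and $u$ ends there. For a step word, the run extends to $C_{t+1}$. Thus $u$ is the record of a successful run.
\end{proof}

\begin{theorem}\label{thm:lower}
If a rule $f$ has a double pivot, then satisfiability of $\Lang(f)$ is undecidable over every class of models that contains all finite ones. Over all models it is $\Pi^0_1$-complete. This holds with one agent and without nominals or program constructs.
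\end{theorem}

\begin{proof}
Let $M$ be deterministic. By Lemmas \ref{lem:transfer}--\ref{lem:read}, $\varphi_{\mathcal{S}_M}$ has a finite model if $M$ accepts, has a model if $M$ runs forever, and has no model if $M$ halts without accepting. The first and third sets of machines are recursively inseparable, which gives the first claim. The third set is $\Sigma^0_1$-complete, which gives $\Pi^0_1$-hardness. Membership follows from the standard translation into first-order logic.
\end{proof}

\section{The Dichotomy and Its Applications}\label{sec:dich}

The previous two sections meet in our main result.

\begin{theorem}\label{thm:main}
Fix $n\geq2$, a set $F$ of monotone rules and a limit condition $B$, possibly empty. If every rule in $F$ is a union of lexicographic rules, then satisfiability of $\Lang(F)$ over $B$-models is EXPTIME-complete. Otherwise it is undecidable, already with one agent and no nominals.
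\end{theorem}

\begin{proof}
In the first case, $\Lang(F)$ contains $\Lang(\emptyset)$ and translates linearly into $\Lang(\mathit{Lex})$, so Theorem \ref{thm:upper} applies. In the second, some $f\in F$ has a double pivot by Lemma \ref{lem:rules}, so Theorem \ref{thm:lower} applies.
\end{proof}

The same proof covers rules that become monotone when some criteria are reversed, such as ``more plausible and less desirable''.

Let us now read the criteria as voters and a rule as strict social preference. A rule is \emph{asymmetric} if it never accepts both $s$ and $-s$, and \emph{weakly Paretian} if it accepts $(+,\dots,+)$. A \emph{serial dictatorship} is a rule $\prec_\lambda$, where $\lambda$ is a non-empty list without reversed criteria. The next result assumes neither transitivity nor acyclicity of social preference.

\begin{corollary}\label{cor:arrow}
Let $f$ be an asymmetric and weakly Paretian rule.
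\begin{enumerate}
\item If $f$ is monotone, then satisfiability of $\Lang(f)$ is decidable if and only if $f$ is a serial dictatorship.
\item Whether or not $f$ is monotone, if satisfiability of $\Lang(f)$ is decidable, then there is a voter $i$ such that $f$ accepts $s\in\{-,+\}^n$ exactly when $s_i=+$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Serial dictatorships are covered by Theorem \ref{thm:upper}. Conversely, decidability implies, by Theorem \ref{thm:lower} and Lemma \ref{lem:rules}, that $f$ is a union of lexicographic rules without reversed criteria. All of them are strict, as $f$ rejects the zero vector. Suppose that two of the lists continue a common prefix with distinct voters $i$ and $j$. A vector $s$ that is zero on this prefix, with $s_i=+$ and $s_j=-$, is accepted together with $-s$, a contradiction. So the lists are prefixes of a longest one $\lambda$, and $f={\prec_\lambda}$. Since $f$ is non-empty, so is $\lambda$.

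(2) Let $A=f\cap\{-,+\}^n$, so that $0<|A|\leq2^{n-1}$. As $f$ has no double pivot, at most $|A|$ edges of the cube leave $A$. The Poincar\'e inequality \cite[Section 2.3]{ODonnell} says that at least $2|A|(1-|A|/2^n)$ edges leave a non-empty proper subset $A$, with equality only if $A$ is defined by fixing one coordinate. Here this number is at least $|A|$, so equality holds. The fixed sign is $+$, because $f$ is weakly Paretian.
\end{proof}

We next return to the logic of cognitive attitudes.

\begin{corollary}\label{cor:dlca}
Satisfiability of $\DLCA$ is $\Pi^0_1$-complete, already with one agent and no nominals. Satisfiability of its fragment without intersection and complement is in EXPTIME.
\end{corollary}

\begin{proof}
$\DLCA$ translates into first-order logic and contains $\Lang({\preceq_P}\cap{\preceq_D})$, so Theorem \ref{thm:lower} gives the first claim. The fragment in the second claim is contained in $\Lang(\emptyset)$, since $\preceq_i$ is ${\prec_i}\cup{\approx_i}$.
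\end{proof}

This settles the two conjectures on complexity in \cite[Section 7]{Lorini}. The nominal-free fragment has no computable reduction to Boolean modal logic, since the latter is decidable. The fragment without intersection and complement does reduce polynomially to converse PDL with nominals, since the latter is EXPTIME-hard.

All the notions of belief, desire and preference in \cite[Section 3]{Lorini} fall on the decidable side. Apart from the definitions of strict orderings, they use intersection only in programs $g\cap({\equiv};\theta?)$, where $g$ is $\preceq_D$ or its converse. Such a program is equivalent to $g;\theta?$. These attitudes are therefore definable in $\Lang(\emptyset)$.

\section{Well-Founded Models}\label{sec:wf}

Lorini proposes well-foundedness in order to make beliefs and desires consistent. By Theorem \ref{thm:upper}, it does not change the complexity of lexicographic rules. We now show that with the Pareto rule it leads to the second level of the analytical hierarchy. The idea is to reserve, at time $0$, a place for every cell that a machine will ever insert.

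The \emph{limit tape} of an infinite run is the set of all cells that ever appear, in their left-to-right order.

\begin{lemma}\label{lem:limit}
It is $\Sigma^1_2$-hard to decide whether a machine without accepting configurations has an infinite run whose limit tape is well-ordered.
\end{lemma}

\begin{proof}
We use two standard facts \cite[Chapter 16]{Rogers}. For every $\Sigma^1_2$ set $S\subseteq\omega$ there are trees $T(k,A)\subseteq\omega^{<\omega}$, decidable uniformly in $k\in\omega$ and the oracle $A\subseteq\omega$, such that $k\in S$ iff $T(k,A)$ has no infinite branch for some $A$. A tree has no infinite branch iff its Kleene--Brouwer order is a well-order. This linear order is computable on $\omega^{<\omega}$.

The machine for $k$ divides its tape by a separator into a display area on the left and a work area on the right. The work area grows only by insertions directly before the right marker. The machine enumerates $\omega^{<\omega}$ and tests each sequence for membership in $T(k,A)$, guessing and storing the bits of $A$ as they are needed. For each member it inserts one display cell, at the place given by the Kleene--Brouwer order among the members found earlier.

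Every run is infinite and follows some $A$, and every $A$ is followed by some run. Apart from the markers and the separator, the limit tape is the Kleene--Brouwer order of $T(k,A)$ followed by an order of type at most $\omega$.
\end{proof}

We extend $\mathcal{S}_M$ with labels $\mathit{idle}_r$ and $\mathit{pass}_r$ for each phase $r$. Points with these labels are not nodes. An \emph{$r$-place} is a node of phase $r$ or an $\mathit{idle}_r$-point. An \emph{$r$-link} is a copy point of phase $r$ or a $\mathit{pass}_r$-point. The specification $\mathcal{S}^+_M$ has two further conditions.
\begin{description}
\item[(S5)] Places of distinct phases are aligned, and so are links of distinct phases.
\item[(S6)] If an $r$-place has a node with $\inn$ defined to its left, then it has an $r$-link in its row. Each $r$-link has an $r$-place in its column.
\end{description}

\begin{lemma}\label{lem:wf}
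For a machine $M$ without accepting configurations, the following are equivalent:
\begin{enumerate}
\item $M$ has an infinite run whose limit tape is well-ordered;
\item $\mathcal{S}^+_M$ holds in a diagram in which $X$ and $Y$ are well-ordered;
\item $\mathcal{S}^+_M$ holds in a diagram in which $X$ is well-ordered.
\end{enumerate}
\end{lemma}

\begin{proof}
Given an infinite run, divide each cell into three \emph{slots}, of phases $0,1,2$. Let $\Lambda$ be the linear order of all slots. It is well-ordered iff the limit tape is. The positions of the tripled record are the pairs $(t,\alpha)$ such that slot $\alpha$ is present in $C_t$, in lexicographic order. The function $\out$ is defined at all of them, and $\inn$ is defined at $(t,\alpha)$ iff $t\geq 1$ and $\alpha$ is present in $C_{t-1}$. So if $(t,\alpha)$ is the $k$-th position with $\out$ defined, then $(t+1,\alpha)$ is the $k$-th with $\inn$ defined.

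$(1)\Rightarrow(2)$. Let $X=Y=\omega\times\Lambda$, ordered lexicographically. Place the points of Lemma \ref{lem:build} according to the description just given. Whenever a slot $\alpha$ of phase $r$ is absent from $C_t$, add an $\mathit{idle}_r$-point at $((t,\alpha),(t,\alpha))$ and a $\mathit{pass}_r$-point at $((t,\alpha),(t+1,\alpha))$. The places now form the whole diagonal, and the links form the graph of the increasing map $(t,\alpha)\mapsto(t+1,\alpha)$. This gives (S5). A place to the right of a node with $\inn$ defined has $t\geq1$, which gives (S6).

$(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(1)$. Lemma \ref{lem:read} gives a successful run, which must be infinite, and a block $Z(t,\alpha)$ for each position. Say that an $r$-place $a$ \emph{leads to} an $r$-place $a'$ if some $r$-link lies in the column of $a$ and in the row of $a'$. Apply (S5) first to two links and then to the places in their rows. We obtain:
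\begin{quote}
$(\ddagger)$\quad if $a$ leads to $a'$, $b$ leads to $b'$, and $a,b$ have distinct phases, then $a$ is left of $b$ iff $a'$ is left of $b'$.
\end{quote}

For each slot $\alpha$, we construct places $a^0_\alpha,a^1_\alpha,\dots$ of its phase, each leading to the next, such that $a^t_\alpha\in Z(t,\alpha)$ whenever $\alpha$ is present in $C_t$. Let $t_0$ be the first time at which $\alpha$ is present, and choose any $a^{t_0}_\alpha\in Z(t_0,\alpha)$. Condition (S4) and Lemma \ref{lem:read} supply the places for $t>t_0$. This completes the construction for the slots of $C_0$.

If $t_0>0$, we also go backwards. Let $\beta$ be a slot of the left marker whose phase differs from that of $\alpha$. Then $a^{t_0}_\beta$ is left of $a^{t_0}_\alpha$. Suppose that $t\geq1$ and that $a^t_\beta$ is left of $a^t_\alpha$. Since $a^t_\beta$ is a node with $\inn$ defined, (S6) supplies a place $a^{t-1}_\alpha$ leading to $a^t_\alpha$. By $(\ddagger)$, $a^{t-1}_\beta$ is left of $a^{t-1}_\alpha$. So we can continue down to time $0$.

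Let $\alpha<\alpha'$ be slots of distinct phases. For large $t$, both are present in $C_t$, so $a^t_\alpha$ is left of $a^t_{\alpha'}$. By $(\ddagger)$, the same holds for $t=0$. Between two slots of equal phase there is a slot of another phase, so the conclusion holds for them as well. Sending $\alpha$ to the coordinate $x$ of $a^0_\alpha$ thus embeds $\Lambda$ into $X$. Hence $\Lambda$ is well-ordered.
\end{proof}

\begin{theorem}\label{thm:wf}
Let $(s,i,j)$ be a double pivot of $f$, and let $B$ be a limit condition with $s_ii\in B$ and $s_jj\notin B$. Then satisfiability of $\Lang(f)$ over $B$-models is $\Sigma^1_2$-complete, already with one agent and no nominals.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas \ref{lem:transfer}, \ref{lem:limit} and \ref{lem:wf}. For membership, note that a countable elementary submodel of a $B$-model is a $B$-model. So satisfiability asserts the existence of a model on a subset of $\omega$, together with truth sets for the subformulas. These must meet arithmetical conditions and the $\Pi^1_1$ condition that there is no infinite $\prec_d$-ascending chain for $d\in B$.
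\end{proof}

Call a calculus \emph{effectively presented} if its axioms are recursively enumerable and its rule instances can be effectively listed, each with a recursively enumerable set of premises. The calculus $\DLCA^{\mathit{wf}}$ of \cite{Lorini}, with its infinitary rule $\mathbf{Cov}$, is of this kind.

\begin{corollary}\label{cor:wf}
Validity of $\DLCA$-formulas over well-founded models is $\Pi^1_2$-complete. No effectively presented calculus is sound and complete for these models. In particular, the completeness conjecture for $\DLCA^{\mathit{wf}}$ is false.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:wf} with $f={\preceq_P}\cap{\preceq_D}$, $s=(+,+)$, $i=P$, $j=D$ and $B=\{P,-D\}$. Its membership argument applies to the whole language of $\DLCA$. A formula is a theorem of a calculus iff it belongs to every set that contains the axioms and is closed under the rules. For an effectively presented calculus this is a $\Pi^1_1$ condition, so it does not define a $\Pi^1_2$-complete set.\footnote{If theoremhood is instead defined by the existence of a countable sequence of locally justified formulas, as in the wording of \cite{Lorini}, it is a $\Sigma^1_1$ condition, and the conclusion is the same.}
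\end{proof}

The construction also applies to a standard product logic. The rooted frames of $\mathrm{GL.3}$ are the orders $(\xi+1,>)$ for ordinals $\xi$. The logic $\mathrm{GL.3}\times\mathrm{GL.3}$ consists of the bimodal formulas valid in all products of two such frames, where $\Diamond_1$ decreases the first coordinate and $\Diamond_2$ the second.

\begin{corollary}
The logic $\mathrm{GL.3}\times\mathrm{GL.3}$ is $\Pi^1_2$-complete.
\end{corollary}

\begin{proof}
Membership follows as in Theorem \ref{thm:wf}, viewing a model as two orders with a binary predicate for each atom. For hardness, we express any specification at the root of a product, with one $\ell$-point for each pair at which the atom $\ell$ holds. Write $\Diamond_k^+\psi$ for $\psi\vee\Diamond_k\psi$, write $\Box_k^+$ for its dual, and let $\mathsf{U}$ be $\Box_1^+\Box_2^+$. The formula
\[
\mathsf{U}\big((c_\ell\to\Box_2c_\ell)\wedge(\neg c_\ell\to\Box_2\neg c_\ell)\big)\wedge\Box_1^+(c_\ell\leftrightarrow\Diamond_2^+\ell)
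\]
makes a fresh atom $c_\ell$ true exactly in the columns that contain an $\ell$-point. Rows are treated symmetrically, and $\Diamond_1c_\ell$ says that there is an $\ell$-point to the left. So local conditions are expressible. The formula $\mathsf{U}\neg(\Diamond_2^+\ell\wedge\Diamond_1^+\ell')$ says that no $\ell'$-point is weakly north-west of an $\ell$-point. So alignment conditions are expressible too. Every diagram with well-ordered $X$ and $Y$ fits in a product once a greatest element is added to each order. Lemmas \ref{lem:limit} and \ref{lem:wf} now show that satisfiability is $\Sigma^1_2$-hard.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For monotone rules over our base language, decidability is lost exactly when some accepted comparison depends on two criteria at once. The particular attitudes studied by Lorini, together with all lexicographic combinations of plausibility and desirability, admit an exponential-time decision procedure, also over well-founded models. Pareto dominance makes the logic undecidable, and over well-founded models it rules out every effectively presented calculus. Three questions are not answered here.

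\paragraph{Non-monotone rules}
Theorem \ref{thm:lower} applies to all rules, but Lemma \ref{lem:rules} needs monotonicity. We have not classified the non-monotone rules without a double pivot. A natural test case is ${\approx_P}\cap{\prec_D}$ together with ${\approx_D}\cap{\prec_P}$, which compare worlds on one criterion while the other is held fixed.

\paragraph{Weaker base languages}
The rows and columns of our diagrams come from the indifference modalities. The boundary may lie elsewhere if these modalities are removed or if ties are forbidden.

\paragraph{Finite models}
Theorem \ref{thm:lower} covers finite satisfiability, whereas Lemma \ref{lem:quasi} builds infinite models. A finite version of that construction would extend the dichotomy to finite models.

\end{document}
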